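\documentclass{article}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}

\DeclareMathOperator{\sos}{sos}
\DeclareMathOperator{\mom}{mom}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}

\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\PP{\mathbb{P}}
\newcommand\sph{\mathbb{S}}
\newcommand{\sphs}{\mathcal{S}}
\newcommand{\pn}{\bm{\bar{p}}}
\newcommand{\mm}{\mathfrak{m}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\numberwithin{equation}{section}

\title{The Codimension of the Exceptional Set of the Moment-SOS Hierarchy on the Product of Spheres}
\author{Claude}
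\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halaseh, Magron and Skomra proved that the moment-SOS hierarchy for minimizing a multihomogeneous polynomial on a product of spheres has finite convergence for all objectives outside a hypersurface. We determine the codimension of the exceptional set in all sufficiently large formats: it is exactly $30$, independently of the number of spheres, their dimensions and the degrees. This applies, for instance, to the best rank one approximation of $n\times n\times n$ tensors with $n\geq 30$. We also prove a lower bound on the codimension that holds in every format and is never less than $5$. The proof has to certify degenerate minimizers, where the classical optimality conditions fail. Its main ingredient is a sum of squares theorem for power series of order four in three variables.
\end{abstract}

\section{Introduction}\label{intro}

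We consider the polynomial optimization problem
\begin{equation}\label{POP}
f_{\min}=\min\big\{f(\bm{x}) \;|\; \bm{x}=(\bm{x}_1,\dots,\bm{x}_m)\in \sphs\big\},
\qquad \sphs=\sph^{n_1-1}\times\dots\times\sph^{n_m-1},
\end{equation}
where $n_i\geq 2$. The objective $f$ lies in the space $V=\R[\bm{x}]_{=(d_1,\dots,d_m)}$ of polynomials that are homogeneous of degree $d_i\geq1$ in each block $\bm{x}_i\in\R^{n_i}$. We call $(n_1,\dots,n_m;d_1,\dots,d_m)$ the \textit{format}. The \textit{exceptional set} $\mathcal{E}\subset V$ consists of the objectives for which the moment-SOS hierarchy does not have finite convergence.

The main theorem of \cite{HMS} says that finite convergence and flat truncation hold outside a set of measure zero, which is contained in a hypersurface. This settles the behavior of a single random objective. It leaves open whether the hierarchy fails somewhere along a typical curve of objectives, or somewhere in a typical family with several parameters. These are questions about the codimension of $\mathcal{E}$.

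To state the answer, set $D_i=n_i-1$ and $D=\sum_i D_i=\dim\sphs$. For $S\subseteq[m]$, write $d(S)=\sum_{i\in S}d_i$ and $D(S)=\sum_{i\in S}D_i$. The \textit{reduced dimension}
\[
\delta=D-\max\{D(S)\;|\;S\subseteq[m],\ d(S)\leq2\}
\]
is the smallest dimension that remains after deleting at most two linear factors or one quadratic factor. We call the format \textit{large} if one of the following holds:
\begin{itemize}
\item[(L1)] the factors with $n_i\geq30$ have total degree at least $3$;
\item[(L2)] $m\geq34$;
\item[(L3)] $D\geq4$ and $d_i\geq30$ for all $i$.
\end{itemize}

\begin{thm}\label{main_result}
Consider the moment-SOS hierarchy for the problem \eqref{POP}.
\begin{enumerate}
\item In every format, there is a real algebraic set $\mathcal{Z}\subset V$ of codimension at least $\min\{\delta+2,16\}$ with the following property. For every $f\notin\mathcal{Z}$, the hierarchy has finite convergence, and flat truncation holds at all sufficiently high orders.
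\item In every large format, $\mathcal{Z}$ can be chosen of codimension $30$. This is optimal, since $\mathcal{E}$ contains a semialgebraic set of codimension $30$.
\item If $\delta\leq2$, then $\mathcal{E}$ is empty.
\end{enumerate}
In particular, the Zariski closure of $\mathcal{E}$ has codimension at least $5$ in every format, and exactly $30$ in every large format.
\end{thm}

\begin{rmk}
Every format with $\delta>33\cdot28$ satisfies (L1) or (L2). For a single sphere, all but finitely many formats $(n;d)$ with $n\geq5$ and $d\geq3$ are large. So are all but finitely many formats of $n\times\dots\times n$ tensors of order at least three. We have not optimized the thresholds in (L1)--(L3).
\end{rmk}

The theorem has the following meaning for families. Take any smooth family $(f_\tau)_{\tau\in\R^{29}}$ of objectives in a large format. The set of differences $h-f_\tau$ with $h\in\mathcal{Z}$ has measure zero. Hence, for almost every $b\in V$, the hierarchy has finite convergence for $f_\tau+b$ at \textit{every} value of $\tau$.

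The number $30=10+20$ counts the quadratic and cubic monomials in four variables. It is the cost of a minimizer whose leading term, along the kernel of the Hessian, is a quartic form in four variables, and such a form need not be a sum of squares. Most of our work goes into showing that there is no cheaper obstruction. A Hessian of corank three costs only $16$ conditions, so these minimizers must be certified through thirteen further codimensions of degeneration.

\subsection*{Related Works}

Generic finite convergence was proved by Huang \cite{Huang23} for one sphere, and by Halaseh, Magron and Skomra \cite{HMS} for products. Both works verify the second order sufficiency condition and apply the criterion of Nie \cite{Nie14} or its refinement \cite{HNY}. Under the same optimality conditions, Huang \cite{Huang26} recently bounded the order of convergence. In large formats these conditions already fail in codimension two, see Remark \ref{codim_two}. We therefore work directly with Scheiderer's local-global principle \cite{Sch03}, which underlies those criteria.

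The closest work on the size of $\mathcal{E}$ that we know of is by Baldi, Kozhasov and Slot \cite{BKS}. For one sphere with $n\geq5$ and even degree $d\geq4$, their average-case analysis constructs a family of codimension $70$ without finite convergence. They use a positive definite quartic in four variables that is not a sum of squares. This type of obstruction goes back to Straus, see \cite{Benoist}, and we use it too. Section \ref{sharp_sec} lowers $70$ to $30$ in all their formats and extends the construction to products and to odd degrees, including the multilinear case. We are not aware of an earlier lower bound on the codimension that takes degenerate minimizers into account.

It is known that a nonnegative germ of corank at most two is a sum of squares of power series, see Benoist \cite[Lemma 2.2]{Benoist}. That paper also treats polynomials of degree four in three variables, whereas we need power series of \textit{order} four, with arbitrary higher terms. Sekiguchi \cite{Sekiguchi} gives sufficient conditions for power series in terms of Newton diagrams.

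The third item of Theorem \ref{main_result} is a short deduction from a theorem of Dritschel, Klep, McCullough and Vol\v{c}i\v{c} \cite{DKMV}, which extends Scheiderer's theorem on surfaces \cite{Sch06} to matrices. We include it to obtain a uniform bound in all formats. The contribution of this paper lies in the first two items.

\subsection*{Outline}

Section \ref{preliminaries} collects background on degenerate minimizers and on the hierarchy, and states the application to tensors. Section \ref{local_sec} proves the local sum of squares theorem in three variables. Section \ref{codim_sec} establishes the convergence statements of Theorem \ref{main_result}, and Section \ref{sharp_sec} shows that the codimension $30$ is attained. Section \ref{further_sec} lists the questions that remain open.

\section{Preliminaries}\label{preliminaries}

We use the dimension theory of semialgebraic sets freely, see \cite{BCR}. In particular, a semialgebraic set and its Zariski closure have the same dimension. The letter $\mm$ denotes the maximal ideal of the power series ring under discussion. For a vector $\Phi$ over any ring, we write $\|\Phi\|^2=\sum_j\Phi_j^2$.

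\subsection{Degenerate Minimizers}\label{degenerate_sec}

A real analytic germ is a \textit{formal SOS} if its Taylor series is a finite sum of squares of real formal power series. The lowest degree part of such a germ is a sum of squares of forms.

Let $F$ be an analytic germ at $0\in\R^D$ with $F(0)=0$ and $\nabla F(0)=0$. Split the coordinates linearly as $(y,\zeta)$, in such a way that $\nabla_\zeta^2F(0)$ is positive definite. The equation $\nabla_\zeta F=0$ defines an analytic graph $\gamma(y)=(y,\zeta(y))$, which we call the \textit{valley}. We call $g=F\circ\gamma$ the \textit{residual germ}. By the Morse lemma with parameters, there are analytic coordinates $(y,w)$ in which
\begin{equation}\label{splitting}
F=g(y)+\|w\|^2.
\end{equation}
Thus $F$ is a formal SOS if and only if $g$ is.

Suppose now that $F\geq0$. Let $K$ be the kernel of its Hessian at $0$. The dimension $r$ of $K$ is the \textit{corank}, and $r=0$ is the second order sufficiency condition. A splitting is \textit{adapted} if $y\in\R^r$. One can always obtain an adapted splitting by partitioning the given coordinates. The valley is then tangent to $K$, which we identify with the space of the variables $y$. The germ $g$ has no quadratic part and is nonnegative, so $g=g_4+g_5+\cdots$ with $g_j$ homogeneous of degree $j$. We call $g_4$ the \textit{residual quartic}. It does not depend on the choices made, since \eqref{splitting} gives
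\begin{equation}\label{arcs}
g_4(v)=\min\Big\{\lim_{t\to0}t^{-4}F(c(t))\;\Big|\; c \text{ analytic},\ c(0)=0,\ \dot c(0)=v\Big\},\qquad v\in K.
\end{equation}

A nonnegative analytic germ in at most two variables is a sum of squares of analytic germs \cite{BR}. Together with \eqref{splitting}, this gives the following known fact.

\begin{lem}[{see \cite[Lemma 2.2]{Benoist}}]\label{corank_two}
A nonnegative analytic germ that vanishes at the origin and has corank at most two is a formal SOS.
\end{lem}

\subsection{The Moment-SOS Hierarchy}

Set $s_i=1-\|\bm{x}_i\|^2$. These polynomials generate the vanishing ideal of $\sphs$. Let $2k\geq\deg f$. The bound $f_{\sos}^k$ is the supremum of the numbers $\lambda$ such that $f-\lambda=\sum_jq_j^2+\sum_ip_is_i$, with $\deg q_j\leq k$ and $\deg p_i\leq2k-2$. The bound $f^k_{\mom}$ is the infimum of $L(f)$ over the linear functionals $L$ on polynomials of degree at most $2k$ that satisfy
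\[
L(1)=1,\qquad L(q^2)\geq0\ \ (\deg q\leq k),\qquad L(ps_i)=0\ \ (\deg p\leq 2k-2).
\]
We have $f_{\sos}^k\leq f^k_{\mom}\leq f_{\min}$, and \textit{finite convergence} means that both inequalities are equalities for some $k$. Let $M_t(L)$ be the matrix of the quadratic form $q\mapsto L(q^2)$ on polynomials of degree at most $t$. \textit{Flat truncation} holds at order $k$ if every optimal $L$ satisfies $\rank M_t(L)=\rank M_{t-1}(L)$ for some $t$ with $\deg f\leq 2t\leq 2k$.

The next proposition is standard, compare \cite{Nie13}. We include a proof to make clear that no nondegeneracy is needed.

\begin{prop}\label{criterion}
The hierarchy has finite convergence if and only if $f-f_{\min}$ agrees on $\sphs$ with a sum of squares of polynomials. If this holds and $f$ has finitely many global minimizers, then flat truncation holds at all sufficiently high orders.
\end{prop}
\begin{proof}
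A sum of squares representation clearly gives finite convergence. Conversely, suppose $f^k_{\sos}=f_{\min}$. Choose an $L^2$-orthonormal basis of the polynomial functions of degree at most $k$ on $\sphs$. For $0<\varepsilon<1$, the function $f-f_{\min}+\varepsilon$ has a positive semidefinite Gram matrix in this basis. Its trace is the integral of the function, and so is bounded. A limit point as $\varepsilon\to0$ is a positive semidefinite Gram matrix of $f-f_{\min}$.

For the second claim, write $f-f_{\min}=\sum_j q_j^2$ on $\sphs$. For large $k$, every optimal $L$ satisfies $L(q_j^2)=0$, and hence $L(q_jp)=0$ for $\deg p\leq k$. So any fixed element of the ideal $I$ generated by the $q_j$ and the $s_i$ is annihilated by every optimal $L$, once $k$ is large. Let $h$ vanish at the minimizers. The real Nullstellensatz gives $h^{2^a}+\sigma\in I$ for some $a\geq1$ and some sum of squares $\sigma$. For large $k$ we obtain $L(h^{2^a})=0$, and then $L(h^2)=0$ by the Cauchy--Schwarz inequality. Now fix $t\geq\deg f$ at least as large as the number of minimizers. Each monomial of degree $t$ agrees at the minimizers with a polynomial of smaller degree. For large $k$, these finitely many differences lie in the kernel of $M_t(L)$, which gives the rank condition.
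\end{proof}

We state the local-global principle in the case that we need.

\begin{thm}[{\cite[Corollary 3.17]{Sch03}}]\label{local_global}
Let $F$ be a polynomial that is nonnegative on $\sphs$ and has finitely many zeros there. If the germ of $F|_{\sphs}$ at each zero is a formal SOS, then $F$ agrees on $\sphs$ with a sum of squares of polynomials.
\end{thm}

\subsection{Application to Tensors}

A best rank one approximation of $\mathcal{A}\in\R^{n_1\times\dots\times n_m}$ is obtained by optimizing the multilinear form $\langle\mathcal{A},\bm{x}_1\otimes\dots\otimes\bm{x}_m\rangle$ over $\sphs$, see \cite{NieWang,HMS}. This is the problem \eqref{POP} with all $d_i=1$. Theorem \ref{main_result} specializes as follows.

\begin{cor}
Let $m\geq3$ and $n_1\leq\dots\leq n_m$, so that $\delta=\sum_{i\leq m-2}(n_i-1)$. The tensors for which the hierarchy does not have finite convergence lie in an algebraic set of codimension at least $\min\{\delta+2,16\}$. If $n_{m-2}\geq30$ or $m\geq34$, their Zariski closure has codimension exactly $30$. There are no such tensors of size $2\times p\times q$, $3\times p\times q$ or $2\times2\times p\times q$.
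\end{cor}

Example \ref{choi_ex} exhibits a tensor of size $4\times4\times16$ without finite convergence.

\section{Sums of Squares in Corank Three}\label{local_sec}

Throughout this section, $g=g_4+g_5+\cdots$ is a nonnegative analytic germ in $y=(y_1,y_2,y_3)$. The form $g_4$ is nonnegative, so it is a sum of squares by Hilbert's theorem \cite{Hilbert}. The difficulty is to extend such a representation to all of $g$ when $g_4$ has real zeros. We prove the following.

\begin{thm}\label{local_thm}
In the space of triples of ternary forms of degrees $4$, $5$ and $6$, there is a semialgebraic set $\mathcal{N}$ of codimension at least $14$ such that $g$ is a formal SOS whenever $(g_4,g_5,g_6)\notin\mathcal{N}$.
\end{thm}

\subsection{Lifting from the Blow-Up}

Given $p\in\PP^2(\R)$, choose linear coordinates with $p=(0:0:1)$, and set
\[
\tilde g_p(u,v,t)=t^{-4}g(tu,tv,t)=g_4(u,v,1)+t\,g_5(u,v,1)+\cdots.
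\]
This is again a nonnegative analytic germ. We call two vectors in $\R[[u,v]]^N$ \textit{equivalent} if an orthogonal matrix with entries in $\R[[u,v]]$ maps one to the other.

\begin{lem}\label{lifting}
Let $g_4=\|\bm{q}\|^2$, where $\bm{q}$ is a vector of $N$ quadratic forms whose common zeros in $\PP^2(\C)$ form a finite set $Z$ of real points. Suppose that for each $p\in Z$ there is $\Phi_p\in\R[[u,v,t]]^N$ such that $\|\Phi_p\|^2=\tilde g_p$ and $\Phi_p|_{t=0}$ is equivalent to $\bm{q}(u,v,1)$. Then $g$ is a formal SOS.
\end{lem}
\begin{proof}
We may assume $\Phi_p|_{t=0}=\bm{q}(u,v,1)$. Near $p$, we identify a form with its value at $(u,v,1)$. We construct vectors $\bm{h}_j$ of forms of degree $j$ such that $g=\|\bm{q}+\bm{h}_3+\bm{h}_4+\cdots\|^2$.

Let $k\geq1$. Suppose that we have found $\bm{h}=\bm{q}+\bm{h}_3+\dots+\bm{h}_{k+1}$ and representations $\tilde g_p=\|\Phi_p\|^2$ such that
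\begin{equation}\label{induction}
g-\|\bm{h}\|^2\in\mm^{k+4},\qquad \Phi_p\equiv t^{-2}\bm{h}(tu,tv,t)\pmod{t^k}\quad\text{for all } p\in Z.
\end{equation}
For $k=1$ this holds with $\bm{h}=\bm{q}$. Let $2e$ be the part of degree $k+4$ of $g-\|\bm{h}\|^2$. Let $\psi_p\in\R[[u,v]]^N$ be the coefficient of $t^k$ in $\Phi_p-t^{-2}\bm{h}(tu,tv,t)$. Comparing coefficients of $t^k$ in $\tilde g_p=\|\Phi_p\|^2$ gives $\bm{q}\cdot\psi_p=e$.

Consider the Koszul complex of $\bm{q}$ on $\PP^2_\R$, with terms
\[
\mathcal{C}_j=\textstyle\bigwedge^j\R^N\otimes\mathcal{O}(k+4-2j).
\]
It is exact outside $Z$, so its homology sheaves have finite length. Let $\mathcal{B}_j\subseteq\mathcal{C}_j$ be the image of $\mathcal{C}_{j+1}$. Locally, $\mathcal{B}_1$ consists of the vectors $A\bm{q}$ with $A$ skew-symmetric.

The map $\mathcal{C}_1/\mathcal{B}_1\to\mathcal{C}_0$ is an isomorphism outside $Z$. Its kernel and cokernel have finite length, so their stalks are unchanged by completion. The class of $\psi_p$ in the completed stalk of $\mathcal{C}_1/\mathcal{B}_1$ maps to $e$, and therefore lies in the stalk itself. These classes, together with the unique preimage of $e$ outside $Z$, define a global section of $\mathcal{C}_1/\mathcal{B}_1$.

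We claim that $H^1(\mathcal{B}_1)=0$. Since $H^1(\mathcal{C}_2)=0$, this group embeds into $H^2$ of the kernel of $\mathcal{C}_2\to\mathcal{C}_1$. That kernel contains $\mathcal{B}_2$ with a quotient of finite length, so its $H^2$ equals $H^2(\mathcal{B}_2)$. The latter is a quotient of $H^2(\mathcal{C}_3)$, which vanishes because $k-2>-3$. This proves the claim.

The global section therefore lifts to $\mathcal{C}_1$. We obtain a vector $\bm{h}_{k+2}$ of forms of degree $k+2$ with
\[
\bm{q}\cdot\bm{h}_{k+2}=e,\qquad \bm{h}_{k+2}=\psi_p+A_p\bm{q}\quad\text{for all } p\in Z,
\]
where $A_p$ is skew-symmetric over $\R[[u,v]]$. Replace $\bm{h}$ by $\bm{h}+\bm{h}_{k+2}$, and $\Phi_p$ by $\exp(t^kA_p)\Phi_p$. The exponential is orthogonal, and \eqref{induction} now holds with $k+1$ in place of $k$.
\end{proof}

To check equivalence, we use the Cayley transform.

\begin{lem}\label{cayley}
Let $\Phi,\Psi\in\R[[u,v]]^N$ satisfy $\|\Phi\|^2=\|\Psi\|^2$, and set $\Sigma=\Phi+\Psi$ and $\Delta=\Phi-\Psi$. Suppose that $\Sigma_1,\Sigma_2$ are coprime and that $\Delta_j\in(\Sigma_1,\Sigma_2)$ for all $j\geq3$. Then $\Phi$ and $\Psi$ are equivalent.
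\end{lem}
\begin{proof}
By assumption, there is a skew-symmetric matrix $A$ such that $\Delta-A\Sigma$ vanishes in the coordinates $j\geq3$. This vector is orthogonal to $\Sigma$, because $\Delta\cdot\Sigma=0$. By coprimality, it is a multiple of $(\Sigma_2,-\Sigma_1,0,\dots,0)$. After adjusting $A_{12}=-A_{21}$ we have $\Delta=A\Sigma$, that is, $(I-A)\Phi=(I+A)\Psi$. The matrix $I-A$ is invertible since $A(0)$ is real and skew-symmetric, and $(I-A)^{-1}(I+A)$ is orthogonal.
\end{proof}

\subsection{Quartics with Finitely Many Real Zeros}

A real zero of a nonzero nonnegative quartic has multiplicity two or four. When all zeros are double, no condition on the higher terms of $g$ is needed.

\begin{prop}\label{double_points}
If $g_4$ has finitely many zeros in $\PP^2(\R)$, all of multiplicity two, then $g$ is a formal SOS.
\end{prop}
\begin{proof}
Let $U$ be the vector space of quadratic forms $q$ such that $q^2\leq Cg_4$ for some constant $C$. Subtract from $g_4$ a small multiple of the sum of the squares of a basis of $U$, and apply Hilbert's theorem. This gives $g_4=\|\bm{q}\|^2$, where the entries of $\bm{q}$ span $U$.

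We first show that $U$ has no nonreal common zero. Suppose that $w$ is one, and let $z=0$ be the real line through $w$ and $\bar w$. On this line, all elements of $U$ are multiples of one definite binary form. As $g_4$ does not vanish identically on the line, it has no real zero there. There are two cases.
\begin{itemize}
\item No nonzero element of $U$ is divisible by $z$. Then $\dim U=1$ and $g_4=q^2$. Since $q$ has finitely many real zeros, $\pm q$ is a sum of squares of at least two independent linear forms. Their squares lie in $U$, a contradiction.
\item We have $z\ell\in U$ for a linear form $\ell\neq0$. Since $z$ does not vanish at the real zeros of $g_4$, we get $\ell^2\leq Cg_4$ on the unit sphere. Hence $\ell^2\in U$, so $\ell(w)=0$ and $\ell$ is a multiple of $z$. But then $g_4$ has no real zero off the line either. So $U$ contains all quadratic forms, again a contradiction.
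\end{itemize}
Thus the common zeros of $\bm{q}$ are the real zeros of $g_4$.

Let $p$ be such a zero. The germ $\tilde g_p$ has nonzero Hessian, so $\tilde g_p=\|\Phi_p\|^2$ by Lemma \ref{corank_two}. By inserting zeros, we arrange that $\bm{q}$ and all the $\Phi_p$ have the same length and begin with two zero entries. The germ $g_4(u,v,1)$ has an isolated real zero of multiplicity two. By \eqref{splitting}, it equals $b^2+a^{2k}$ in suitable analytic coordinates $(a,b)$, for some $k\geq1$. Setting $b=0$ shows that, in any representation of $b^2+a^{2k}$ as a sum of squares, all entries lie in the ideal $(b,a^k)$. By Lemma \ref{cayley}, both $\bm{q}(u,v,1)$ and $\Phi_p|_{t=0}$ are equivalent to $(b,a^k,0,\dots,0)$. Lemma \ref{lifting} finishes the proof.
\end{proof}

If $g_4$ has finitely many real zeros and one of them has multiplicity four, then $g_4$ is a positive definite binary form in suitable coordinates.

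\begin{prop}\label{quadruple_point}
Suppose that $g_4=G(y_1,y_2)$ with $G$ positive definite. Then $g_5(u,v,1)$ has no terms of degree less than two. Let $c(u,v)$ be its quadratic part. If $c\neq0$ and $G\notin\R c^2$, then $g$ is a formal SOS.
\end{prop}
\begin{proof}
Let $p=(0:0:1)$, and give $u,v,t$ the weights $1,1,2$. The lowest weight part of $\tilde g_p$ is nonnegative. This excludes terms of degree zero or one in $g_5(u,v,1)$, so the lowest weight part is $G+tc+\beta t^2$ with $\beta\in\R$. As $c\neq0$, we have $\beta>0$. By Lemma \ref{corank_two}, $\tilde g_p=\|\Phi\|^2$ for some vector $\Phi$ of power series. Lowest weight parts cannot cancel in a sum of squares, so
\[
\Phi=\bm{q}(u,v)+t\bm{b}+(\text{terms of weight at least }3),
\]
where $\bm{q}$ consists of binary quadratic forms and $\bm{b}$ is constant. We have $G=\|\bm{q}\|^2$ and $c=2\bm{b}\cdot\bm{q}$.

Since $G\notin\R c^2$, the entries of $\bm{q}$ are not all proportional, and so they have no common nonreal zero in $\PP^1$. They have no common real zero because $G$ is definite. After a constant orthogonal transformation, we may therefore assume that $q_1$ and $q_2$ are coprime. Then $(q_1,q_2)$ contains all binary cubic forms.

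Set $\Sigma=\Phi|_{t=0}+\bm{q}$. By Nakayama's lemma, $(\Sigma_1,\Sigma_2)$ contains $(u,v)^3$. In particular, $\Sigma_1$ and $\Sigma_2$ are coprime, and their ideal contains the entries of $\Phi|_{t=0}-\bm{q}$. By Lemma \ref{cayley}, $\Phi|_{t=0}$ is equivalent to $\bm{q}$. The only common zero of $\bm{q}(y_1,y_2)$ in $\PP^2(\C)$ is $p$, so Lemma \ref{lifting} applies.
\end{proof}

\subsection{Quartics with a Curve of Real Zeros}

Restricting $g$ to lines through the origin shows that $g_5$ vanishes at every real zero of $g_4$. So if $\ell^2$ divides $g_4$ for a linear form $\ell$, then $\ell$ divides $g_5$.

\begin{prop}\label{line_case}
Suppose that $g_4=\ell^2Q$ and $g_5=\ell h$, where $\ell\neq0$ is linear and $Q$ is positive definite. If the binary form $(4Qg_6-h^2)|_{\ell=0}$ has nonzero discriminant, then $g$ is a formal SOS.
\end{prop}
\begin{proof}
Take $\ell=y_3$, and let $Q_0,h_0,k_0$ be the restrictions of $Q,h,g_6$ to $y_3=0$. For the weights $1,1,2$, the lowest weight part of $g$ is $y_3^2Q_0+y_3h_0+k_0$. Hence $4Q_0k_0-h_0^2$ is nonnegative. It has no multiple root, so it is positive definite.

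Let $\bm{b}$ be the vector of the seven monomial generators of the ideal $I=y_3\mm+(y_1,y_2)^3$. For small $\varepsilon>0$, the series $g'=g-\varepsilon\|\bm{b}\|^2$ has corresponding data $Q',h_0,k_0'$, with $Q'$ and $4Q_0'k_0'-h_0^2$ still positive definite. We have
\[
g'\equiv y_3^2Q'+y_3h_0+k_0'\pmod{\mm I^2},\qquad \mm I^2=y_3^2\mm^3+y_3\mm^5+\mm^7.
\]
A positive semidefinite matrix of univariate real polynomials has the form $B^TB$ with $B$ polynomial, see \cite[Section 7]{CLR}. Applying this with $y_2=1$ and homogenizing, we get
\[
y_3^2Q_0'+y_3h_0+k_0'=\sum_j(y_3\ell_j+c_j)^2,
\]
with linear forms $\ell_j$ and cubic forms $c_j$ in $y_1,y_2$. Completing squares gives $Q'=Q_0'(y_1+\alpha_1y_3,y_2+\alpha_2y_3)+\beta y_3^2$ with $\beta>0$. Set $\ell_j'=\ell_j(y_1+\alpha_1y_3,y_2+\alpha_2y_3)$. Then
\[
g'\equiv\sigma:=\beta y_3^4+\sum_j(y_3\ell_j'+c_j)^2\pmod{\mm I^2}.
\]
Thus $g=\sigma+\bm{b}^T(\varepsilon \,\mathrm{Id}+E)\bm{b}$, where $E$ is symmetric with entries in $\mm$. The binomial series gives a symmetric square root of $\varepsilon\,\mathrm{Id}+E$, and the claim follows.
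\end{proof}

\begin{proof}[Proof of Theorem \ref{local_thm}]
Suppose that $g_4\neq0$ has infinitely many zeros in $\PP^2(\R)$. Then so does one of its irreducible factors. This factor changes sign, and therefore occurs with even multiplicity. So either $g_4=q^2$ for a nondegenerate indefinite quadratic form $q$, which then divides $g_5$, or $g_4=\ell^2Q$ with $Q$ positive semidefinite.

By Propositions \ref{double_points}, \ref{quadruple_point} and \ref{line_case}, the germ $g$ is a formal SOS unless one of the following holds. For the counts, recall that ternary forms of degrees $2,3,4,5$ have $6,10,15,21$ coefficients.
\begin{enumerate}
\item $g_4=0$. The codimension is $15$.
\item $g_4=q^2$ and $q$ divides $g_5$. The codimension is at least $36-(6+10)=20$.
\item $g_4=\ell^2Q$ and $g_5=\ell h$, and either $\det Q$ or the discriminant in Proposition \ref{line_case} vanishes. The first two equations give codimension at least $36-(2+6+15)=13$. For fixed $\ell$, the last condition is a nontrivial equation in $(Q,h,g_6)$. So the codimension is at least $14$.
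\item At some real point, $g_4$ has multiplicity four and $g_5$ has multiplicity at least three. The codimension is at least $10+6-2=14$.
\item At some real point, $g_4$ has multiplicity four, $g_5$ has multiplicity two, and $G\in\R c^2$ in the notation of Proposition \ref{quadruple_point}. The codimension is at least $10+3+4-2=15$.
\end{enumerate}
We take $\mathcal{N}$ to be the union of these five sets.
\end{proof}

\section{Finite Convergence Outside High Codimension}\label{codim_sec}

By Theorem \ref{local_global} and Proposition \ref{criterion}, finite convergence or flat truncation can fail for only two reasons: there are infinitely many minimizers, or one of the local germs is not a formal SOS. The next two propositions bound these possibilities.

\begin{prop}\label{infinite_prop}
The semialgebraic set of $f\in V$ with infinitely many global minimizers has codimension at least $\max\{\delta+2,\min_id_i\}$.
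\end{prop}

\begin{prop}\label{isolated_prop}
Consider the set of $f\in V$ having a strict local minimizer $\bm{p}\in\sphs$ at which $f-f(\bm{p})$ is not a formal SOS. It is contained in a semialgebraic set of codimension at least $16$, and of codimension at least $30$ if the format is large.
\end{prop}

\subsection{Infinitely Many Minimizers}

For $Z\subseteq\sphs$ and a multidegree $e$, let $h_Z(e)$ be the dimension of the space of restrictions to $Z$ of the forms of multidegree $e$. We write $d=(d_1,\dots,d_m)$, and $\bm{1}_i$ for the $i$th unit multidegree. The following lemma is a semialgebraic version of a classical fact about singular points of convex functions \cite{AK}. We allow $n_i=1$ in it.

\begin{lem}\label{convexity}
The set of $f\in V$ whose set $Z$ of global minimizers satisfies $h_Z(d)\geq\sigma+1$ has codimension at least $\sigma$.
\end{lem}
\begin{proof}
Partition this semialgebraic set into finitely many manifolds on which $f\mapsto f_{\min}$ is smooth. Let $f$ lie on one of them, and let $\bm{p}\in Z$. The function $f'\mapsto f'(\bm{p})-f'_{\min}$ is nonnegative and vanishes at $f$, so its derivative along the manifold vanishes there. Hence every tangent vector $\dot f\in V$ is constant on $Z$. This imposes at least $h_Z(d)-1$ linear conditions.
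\end{proof}

\begin{proof}[Proof of Proposition \ref{infinite_prop}]
The claimed bound is at most $\dim V$, so we may disregard $f=0$. Let $f\neq0$ have infinitely many global minimizers. Then there is a nonconstant analytic arc $C$ of minimizers. Let $W_i\subseteq\R^{n_i}$ be the span of the $i$th projection of $C$, and set
\[
a_i=\dim W_i-1,\qquad \sigma=\sum_id_ia_i,\qquad T=\{i\;|\;a_i>0\}.
\]
A space of dimension $a+1$ of analytic functions on the arc realizes exactly $a+1$ orders of vanishing at a given point. Orders add under multiplication, and $|A+B|\geq|A|+|B|-1$ for nonempty finite sets of integers. Hence $h_C(e)\geq1+\sum_ie_ia_i$ for every multidegree $e$.

By Euler's identity, the first order condition at a minimizer reads
\begin{equation}\label{first_order}
\nabla_{\bm{x}_i}f=d_if_{\min}\,\bm{x}_i.
\end{equation}
If $d_i=1$, then $f_{\min}\neq0$, and \eqref{first_order} gives $h_C(d-\bm{1}_i)\geq a_i+1$. In particular, $T$ cannot consist of a single linear factor, so $d(T)\geq2$. Since $\sigma<2a_i$ forces $d_i=1$, we have in all cases
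\begin{equation}\label{hilbert_bounds}
h_C(d)\geq\sigma+1,\qquad h_C(d-\bm{1}_i)\geq b_i:=a_i+1+\max\{\sigma-2a_i,0\}.
\end{equation}

We now count parameters for fixed $(a_i)$. First fix $W=W_1\times\dots\times W_m$. Let $Z$ be the set of minimizers of $f|_W$ on $\sphs\cap W$. It contains $C$, so it satisfies \eqref{hilbert_bounds} and consists of global minimizers of $f$. By Lemma \ref{convexity}, $f|_W$ lies in a set of codimension at least $\sigma$ among the forms on $W$.

Next fix $f|_W$, which determines $Z$. Consider the derivatives of $f$ in $D_i-a_i$ independent directions orthogonal to $W_i$. Their restrictions to $W$ are forms of multidegree $d-\bm{1}_i$, which can be prescribed independently of each other and of $f|_W$. By \eqref{first_order}, they vanish on $Z$. This imposes at least $\sum_i(D_i-a_i)b_i$ further conditions. Finally, $W_i$ varies in a Grassmannian of dimension $(D_i-a_i)(a_i+1)$. The codimension is therefore at least
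\begin{equation}\label{total_count}
\sum_i\Big(d_ia_i+(D_i-a_i)\max\{\sigma-2a_i,0\}\Big).
\end{equation}

This sum is at least $\sigma\geq\min_id_i$. To compare it with $\delta$, note that the indices with $2a_i\geq\sigma$ lie in $T$ and have total degree at most two. Extend them to a set $S\subseteq T$ that is maximal subject to $d(S)\leq2$. An index $i\in S$ contributes at least $d_i$ to \eqref{total_count}, and an index $i\notin S$ contributes at least $D_i+(d_i-1)a_i$. So the sum is at least
\[
\delta+d(S)+\sum_{i\in T\setminus S}(d_i-1).
\]
If $d(S)=2$, we are done. Otherwise there is $j\in T\setminus S$, and maximality gives $d(S)+d_j\geq3$. The sum is again at least $\delta+2$.
\end{proof}

\subsection{Jets at an Isolated Minimizer}\label{jets_sec}

Let $\pn\in\sphs$ be the point whose components are the first coordinate vectors. Near $\pn$ we use the chart $\bm{x}_i=(1,\xi_i)/\sqrt{1+\|\xi_i\|^2}$, with $\xi_i\in\R^{D_i}$. In this chart
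\[
f=\rho(\xi)P(\xi),\qquad \rho=\prod_i(1+\|\xi_i\|^2)^{-d_i/2},
\]
where $P$ is an arbitrary polynomial of degree at most $d_i$ in each $\xi_i$. It is convenient to give the $i$th factor $d_i$ \textit{slots}, each of which carries the linear forms in $\xi_i$. Then $V$ is spanned by the functions $\rho\,\ell_1\cdots\ell_j$, where the $\ell_a$ are linear forms from distinct slots. Those with $j\neq1$ span the subspace $V_0$ of objectives that are critical at $\pn$. It has codimension $D$ in $V$.

As in \cite{HMS}, we move points by Householder reflections. Let $O_{\bm{p}}$ be the product of such reflections that exchanges $\bm{p}$ and $\pn$. If $\mathcal{Y}$ is semialgebraic of codimension $c$ in $V_0$, then
\begin{equation}\label{sweep}
\{f\circ O_{\bm{p}}\;|\;f\in\mathcal{Y},\ \bm{p}\in\sphs\}
\end{equation}
is semialgebraic of codimension at least $c$ in $V$. So it suffices to count in $V_0$. Let $\mathcal{Y}_r\subset V_0$ be the semialgebraic set of objectives for which $\pn$ is a strict local minimizer of corank $r$.

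Fix one of the finitely many partitions $\xi=(y,\zeta)$ of the coordinates. On the open subset of $V_0$ where $\nabla^2_\zeta f(0)$ is positive definite, let $\gamma_f$ and $g_f$ be the valley and the residual germ of $f-f(0)$. Taking Taylor polynomials defines a smooth rational map
\[
J_k\colon f\longmapsto [g_f]\in\mm^2/\mm^{k+1}.
\]
Since $\nabla_\zeta f$ vanishes on the valley, its differential is
\begin{equation}\label{differential}
\dot f\longmapsto[\dot f\circ\gamma_f-\dot f(0)].
\end{equation}
On the locus where $J_k$ is a submersion, the preimage of a semialgebraic set of codimension $c$ has codimension at least $c$. When the degrees $d_i$ are small, $V$ does not contain all jets, so the submersion property needs an argument. For a tangent vector $v=(v_1,\dots,v_m)$, let $\supp v=\{i\;|\;v_i\neq0\}$. As before, $K$ is the kernel of the Hessian.

\begin{lem}\label{submersion}
Let $f\in\mathcal{Y}_r$, and choose an adapted partition. If $d(\supp v)\geq k$ for all nonzero $v\in K$, then $J_k$ is a submersion at $f$.
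\end{lem}
\begin{proof}
After deleting any $k-1$ or fewer slots, the linear forms from the remaining slots still span $K^*$. Indeed, a vector annihilated by all of them has a support of total degree less than $k$. By induction on $j\leq k$, the products of $j$ linear forms from distinct slots span all forms of degree $j$ on $K$. For $2\leq j\leq k$, the map \eqref{differential} sends $\rho\,\ell_1\cdots\ell_j$ to $(\ell_1\cdots\ell_j)|_K$ plus terms of higher degree. Surjectivity follows.
\end{proof}

\begin{lem}\label{support}
If $f\in\mathcal{Y}_r$, then $d(\supp v)\geq3$ for all nonzero $v\in K$. Consequently, $J_3$ is a submersion at $f$ for any adapted partition, and $\mathcal{Y}_r$ has codimension at least $\binom{r+1}{2}+\binom{r+2}{3}$ in $V_0$.
\end{lem}
\begin{proof}
Suppose that $d(\supp v)\leq2$. Restrict $f$ to the product of the great circles through $\pn$ in the directions $v_i\neq0$. Since $\pn$ is critical, the restriction has one of the forms
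\[
\lambda\cos\theta,\qquad \lambda\cos^2\theta+\beta\sin^2\theta,\qquad \lambda\cos\theta_1\cos\theta_2+\beta\sin\theta_1\sin\theta_2.
\]
Its Hessian at the origin is singular, which means $\lambda=0$, $\beta=\lambda$ or $\beta=\pm\lambda$, respectively. In each case $f$ is constant on a curve through $\pn$, contradicting strictness.

Lemma \ref{submersion} now applies with $k=3$. The residual germ has order at least four, so $J_3(f)=0$. The stated bound is the dimension of $\mm^2/\mm^4$ in $r$ variables.
\end{proof}

The bound in Lemma \ref{support} equals $16$ for $r=3$, and is at least $30$ for $r\geq4$. Both lemmas remain valid, with the same proofs, if some of the $D_i$ are zero. To use Theorem \ref{local_thm}, we need control over jets of order six.

\begin{lem}\label{six_jets}
In a large format, there is a semialgebraic set of codimension at least $30$ in $V_0$ such that, for every $f\in\mathcal{Y}_3$ outside it and every adapted partition, $J_6$ is a submersion at $f$.
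\end{lem}
\begin{proof}
Under (L3), Lemma \ref{submersion} applies to every $f\in\mathcal{Y}_3$.

Assume (L2). By Lemmas \ref{submersion} and \ref{support}, we only have to exclude the objectives for which some $v\in K$ has a support $S$ with $3\leq d(S)\leq5$. Fix such a vector $v$. We claim that $f\mapsto\nabla^2f(0)v$ maps $V_0$ onto the space of linear forms on $\R^D$. It sends $\rho\,\ell\ell'$ to $\ell(v)\ell'+\ell'(v)\ell$. Choose $\ell_1,\ell_2,\ell_3$ from distinct slots with $\ell_a(v)=1$. The image contains their pairwise sums, and hence each $\ell_a$. A form $\ell$ from any slot can be paired with some $\ell_a$ from another slot, so the image also contains $\ell$. This proves the claim. Letting the line spanned by $v$ vary, we obtain codimension at least
\[
D-(D(S)-1)\geq m-5+1\geq30.
\]

Assume (L1). Here we use the second order terms of the valley. For $f\in\mathcal{Y}_3$, let $(\nabla f)$ be the ideal generated by the partial derivatives of $f$, and set
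\[
R_f=\R[[\xi]]\big/\big((\nabla f)+\mm^3\big).
\]
By \eqref{splitting}, and since $g_f$ has order at least four, restriction to the valley identifies $R_f$ with $\R[[y]]/\mm^3$. In particular, $\dim R_f=10$. For a slot $\alpha$, let $L_\alpha\subseteq R_f$ be the span of $1$ and of the linear forms from $\alpha$. Let $M_\alpha=\prod_{\beta\neq\alpha}L_\beta$ be the span of the corresponding products. Choose three slots, labeled $1,2,3$, that belong to factors with $n_i\geq30$.

\textit{Step 1. If $\dim M_\alpha\leq\dim L_\alpha$ for $\alpha=1,2,3$, then $J_6$ is a submersion.} Every $L_\beta$ contains $1$. So $L_2$ and $L_3$ are contained in $L_2L_3\subseteq M_1$, and similarly after permuting the three slots. Comparing dimensions shows that the six spaces $L_\alpha$ and $M_\alpha$, for $\alpha=1,2,3$, coincide. This space is closed under multiplication and contains every $L_\beta$, so it equals $R_f$.

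Hence each monomial in $y$ of degree one or two is the lowest degree part of $\ell\circ\gamma_f$, for a linear form $\ell$ from any prescribed one of the three slots. Every monomial of degree between two and six is a product of two or three such monomials. By \eqref{differential}, $J_6$ is a submersion.

\textit{Step 2. For $\alpha=1,2,3$, the set of $f\in\mathcal{Y}_3$ with $\dim M_\alpha>\dim L_\alpha$ has codimension at least $30$.} Let $\alpha$ belong to the $i$th factor, and fix $a=\dim L_\alpha-1$. Then $a\leq8$. The linear forms in $\xi_i$ that vanish in $R_f$ cut out a subspace of dimension $a$ in $\R^{D_i}$, which depends on $a(D_i-a)$ parameters. Fix this subspace. After a rotation, it is given by $\xi_{ij}=0$ for $j>a$.

Let $f'$ be obtained from $f$ by setting these $\xi_{ij}$ to zero. It belongs to the format with $D_i$ replaced by $a$. A linear form that vanishes in $R_f$ vanishes on $K$, so $f'$ still has a strict local minimizer of corank three. By Lemma \ref{support}, $f'$ lies in a set of codimension at least $16$ in the analogue of $V_0$. The natural surjection $R_{f'}\to R_f$ is an isomorphism, as both algebras have dimension $10$. So $f'$ determines $M_\alpha$.

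For $j>a$, the restriction of $\partial f/\partial\xi_{ij}$ to the same subspace is $\rho P_j$. Here $P_j$ is an arbitrary polynomial in the remaining variables, of multidegree at most $d-\bm{1}_i$ and without constant term. The $P_j$ can be prescribed independently of each other and of $f'$. Each of them must vanish in $R_{f'}$, which imposes $\dim M_\alpha-1\geq a+1$ conditions. The total codimension is at least
\[
16+(D_i-a)(a+1)-a(D_i-a)=16+D_i-a\geq30.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{isolated_prop}]
By \eqref{sweep}, we may work in $V_0$. Lemma \ref{corank_two} disposes of coranks at most two, and Lemma \ref{support} gives the bound $16$.

Suppose that the format is large. The sets $\mathcal{Y}_r$ with $r\geq4$ have codimension at least $30$. Let $f\in\mathcal{Y}_3$ lie outside the set of Lemma \ref{six_jets}, and suppose that its residual germ is not a formal SOS. Then $J_6(f)$ has no terms of degree two or three, and its remaining terms lie in the set $\mathcal{N}$ of Theorem \ref{local_thm}. These conditions have codimension at least $6+10+14=30$ in $\mm^2/\mm^7$. Since $J_6$ is a submersion at $f$, the claim follows.
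\end{proof}

\subsection{Proof of the Convergence Statements}

For the formats with $\delta\leq2$, we use the following result.

\begin{thm}[{\cite[Theorem 3.1]{DKMV}}]\label{surface_thm}
Let $X$ be a nonsingular irreducible affine surface over $\R$ with $X(\R)$ compact. Every symmetric matrix of real polynomial functions on $X$ that is positive semidefinite on $X(\R)$ has the form $B^TB$, for a matrix $B$ of real polynomial functions on $X$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{main_result}, except for optimality]
Let $\mathcal{Z}$ be the Zariski closure of the union of the semialgebraic sets in Propositions \ref{infinite_prop} and \ref{isolated_prop}. For $f\notin\mathcal{Z}$, the function $f-f_{\min}$ has finitely many zeros on $\sphs$, and is a formal SOS at each of them. Theorem \ref{local_global} and Proposition \ref{criterion} give finite convergence and flat truncation.

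The codimension of $\mathcal{Z}$ is at least $\min\{\delta+2,16\}$. We have $\delta\geq29$ under (L1) or (L2), and $\min_i d_i\geq30$ under (L3). So the codimension is at least $30$ in a large format.

Finally, let $\delta\leq2$. Choose $S$ attaining the maximum in the definition of $\delta$, and let $X$ be the product of the spheres not in $S$. We write $f-f_{\min}=w^TMw$ on $\sphs$, with $M$ a polynomial matrix that is positive semidefinite on $X$. If $S$ is empty, take $w=1$. If $S$ is one quadratic factor, then $f=w^TAw$ with $A$ symmetric, and we take $M=A-f_{\min}I$. Otherwise $f=u^TAv$, where $u$ and $v$ are the linear factors in $S$, and $v=1$ if there is only one. Then $\|A\|\leq-f_{\min}$ on $X$ in the operator norm, and we take
\[
w=\begin{pmatrix}u\\ v\end{pmatrix},\qquad M=\frac12\begin{pmatrix}-f_{\min}I&A\\ A^T&-f_{\min}I\end{pmatrix}.
\]
If $X$ is $\sph^2$ or $\sph^1\times\sph^1$, Theorem \ref{surface_thm} gives $M=B^TB$. If $X$ is a circle or a point, we add dummy circle factors, apply the theorem, and fix the dummy variables. Thus $f-f_{\min}=\|Bw\|^2$ on $\sphs$, and Proposition \ref{criterion} gives finite convergence.
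\end{proof}

\section{Failure in Codimension Thirty}\label{sharp_sec}

It remains to find a subset of $\mathcal{E}$ of codimension $30$. We reduce this to the construction of a single objective.

\begin{defn}
We call $f\in V$ a \textit{model} if there is $\bm{p}\in\sphs$ with $f(\bm{p})=1$ such that:
\begin{itemize}
\item[(M1)] $|f|<1$ on $\sphs$, except at the points $(\pm\bm{p}_1,\dots,\pm\bm{p}_m)$;
\item[(M2)] $1-f$ has corank four at $\bm{p}$, and its residual quartic is positive definite and not a sum of squares.
\end{itemize}
\end{defn}

The cone of sums of squares of quadratic forms is closed. So the conditions on the quartic in (M2) are open. By Hilbert's theorem \cite{Hilbert}, there is a quartic form $R$ in four variables that satisfies them, and we fix one.

\begin{prop}\label{model_prop}
If the format admits a model, then $\mathcal{E}$ contains a semialgebraic set of codimension $30$.
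\end{prop}
\begin{proof}
Let $-f$ be a model, with $\bm{p}=\pn$. Then $f\in\mathcal{Y}_4$, and we choose an adapted partition. By Lemma \ref{support}, a small semialgebraic neighborhood $\mathcal{Y}$ of $f$ in $J_3^{-1}(0)$ is a manifold of codimension $30$ in $V_0$.

For $f'\in\mathcal{Y}$, the germ $g_{f'}$ begins with a quartic that is close to the residual quartic of $f$. Its remainder is $O(\|y\|^5)$, uniformly in $f'$. So if $\mathcal{Y}$ is small enough, there are $c>0$ and a fixed neighborhood of $\pn$ on which
\[
f'(y,\zeta)-f'(0)\geq c\|y\|^4+c\|\zeta-\zeta_{f'}(y)\|^2\qquad\text{for all } f'\in\mathcal{Y}.
\]
A change of signs of the blocks multiplies all elements of $V$ by the same sign. Together with (M1), this shows, after shrinking $\mathcal{Y}$, that $\pn$ is a global minimizer of every $f'\in\mathcal{Y}$, and that all other global minimizers arise from it by changes of signs. The residual quartic of $f'$ is not a sum of squares. Hence $f'-f'_{\min}$ is not a formal SOS at $\pn$, and $f'\in\mathcal{E}$ by Proposition \ref{criterion}.

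The set \eqref{sweep} is therefore contained in $\mathcal{E}$. The map $(f',\bm{p})\mapsto f'\circ O_{\bm{p}}$ has finite fibers, because $\bm{p}$ is one of finitely many minimizers of the image. So this set has dimension $\dim\mathcal{Y}+D=\dim V-30$.
\end{proof}

\subsection{Construction of Models}

\begin{lem}\label{basic_models}
The formats $(5;4)$ and $(20;3)$ admit models. So does every format with $D\geq4$ and all $d_i\geq5$.
\end{lem}
\begin{proof}
Write $x=(x_0,x')\in\R\times\R^4$. For small $\varepsilon>0$, the form $\|x\|^4-\varepsilon R(x')$ is a model of format $(5;4)$.

The form $\|x\|^4$ has a positive definite Gram matrix in the $15$ quadratic monomials. So for small $\varepsilon$, we can write $\|x\|^4-\varepsilon R(x')=\|Q(x)\|^2$ with a quadratic map $Q\colon\R^5\to\R^{15}$. Consider the cubic form
\[
f_0(x,z)=\tfrac{3\sqrt3}{2}\langle z,Q(x)\rangle.
\]
At the point $(\cos\theta\,\hat x,\sin\theta\,\hat z)$ of $\sph^{19}$, with unit vectors $\hat x$ and $\hat z$, it equals $\frac{3\sqrt3}{2}\cos^2\theta\sin\theta\,\langle\hat z,Q(\hat x)\rangle$. For fixed $\hat x$, this function of $\theta\in[0,\pi/2]$ and $\hat z$ has a nondegenerate maximum, with value $\|Q(\hat x)\|=\sqrt{1-\varepsilon R(\hat x')}$. Hence $|f_0|\leq1$, and (M2) holds at the maximizer $p$ with $\hat x=(1,0,0,0,0)$.

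To obtain (M1), let $\tau=\langle\,\cdot\,,p\rangle$, and let $u$ be the cubic form that equals $\frac32\tau-\frac12\tau^3$ on the sphere. Then $|u|<1$ except at $\pm p$, and $1-u=\frac12(1-\tau)^2(2+\tau)$ vanishes to order four at $p$. The form $(1-\eta)f_0+\eta u$ satisfies (M1) for $0<\eta<1$. Its Hessian has the same kernel as that of $f_0$, and by \eqref{arcs} its residual quartic differs by $O(\eta)$. For small $\eta$, it is a model of format $(20;3)$.

Now let $D\geq4$ and all $d_i\geq5$. Use the chart of Subsection \ref{jets_sec}, and any partition $\xi=(y,\zeta)$ with $y\in\R^4$. Let $T_i(s)$ be the Taylor polynomial of degree two of $(1+s)^{d_i/2}$ at $s=0$. We have $0<T_i(s)\leq(1+s)^{d_i/2}$ for $s\geq0$. Set
\[
f=\rho\cdot\Big(\prod_iT_i(\|\xi_i\|^2)-\varepsilon\big(\|\zeta\|^2+R(y)\big)\Big).
\]
The polynomial in parentheses has degree at most $4<d_i$ in each $\xi_i$. So $f\in V$, and $f$ vanishes wherever the first coordinate of some $\bm{x}_i$ does. For small $\varepsilon$ we have $-1<f<1$ at all $\xi\neq0$, which gives (M1). The expansion $1-f=\varepsilon\rho\,(\|\zeta\|^2+R(y))+O(\|\xi\|^6)$ gives (M2).
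\end{proof}

\begin{lem}\label{operations}
The existence of a model is preserved by the following changes of format:
\begin{enumerate}
\item increasing some $d_i$ by two, increasing some $n_i$, or adding a factor;
\item replacing a factor $(n_i;d_i)$ by several factors of the same dimension, with degrees summing to $d_i$.
\end{enumerate}
\end{lem}
\begin{proof}
Multiplication by $\|\bm{x}_i\|^2$ does not change $f$ on $\sphs$. To add a variable, we let $f$ be independent of it. To add a factor, we multiply $f$ by a power of the first coordinate of that factor. In the last two cases (M1) is clear. Locally, the new function is $\chi f$, where $\chi$ depends only on the new coordinates and has a nondegenerate maximum equal to $1$. Since $1-\chi f=(1-f)+f(1-\chi)$, formula \eqref{arcs} gives (M2).

For the second item, let $\hat f$ be the full polarization of a model $f$. It is multilinear, it is symmetric in each group of $d_i$ arguments, and it restricts to $f$ on the diagonal. We show that $\hat f$ is a model.

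For (M1), we adapt a standard proof of Banach's theorem \cite{Banach} on symmetric multilinear forms. Let $\mathcal{M}$ be the set of maximizers of $|\hat f|$ on the product of spheres. Suppose that $x$ and $x'\neq\pm x$ are two arguments, in the same group, of a point of $\mathcal{M}$. Write them as $\cos\theta\,b\pm\sin\theta\,b'$, where $b=(x+x')/\|x+x'\|$ and $b'$ is a unit vector. With the other arguments fixed, $\hat f$ is a symmetric bilinear form $B$, and
\[
B(x,x')=\cos^2\theta\,B(b,b)-\sin^2\theta\,B(b',b').
\]
So replacing both $x$ and $x'$ by $b$ gives another point of $\mathcal{M}$.

Now take a point of $\mathcal{M}$, a group with arguments $x_a$, and a vector $e$ that is not orthogonal to all the $x_a$. Maximize $\sum_a\langle x_a,e\rangle$ over $\mathcal{M}$, keeping the other groups fixed. Since signs may be changed, all terms are nonnegative at the optimum, and one of them, say $\langle x_1,e\rangle$, is positive. If some $x_a$ differed from $x_1$, the replacement above would increase the sum. So all the $x_a$ equal one vector, which is not orthogonal to $e$.

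Suppose that a point of $\mathcal{M}$ has an argument other than $\pm\bm{p}_i$ in the $i$th group. Apply this procedure to that group with $e\perp\bm{p}_i$, and then to each of the other groups. We obtain a point of $\sphs$ at which $|f|\geq1$ and whose $i$th component is not $\pm\bm{p}_i$. This contradicts (M1) for $f$, and so proves (M1) for $\hat f$.

For (M2), let $K$ be the kernel of the Hessian of $1-\hat f$ at the diagonal point given by $\bm{p}$. Let $\pi$ be a transposition within a group. For $v\in K$, the vector $v-\pi v$ lies in $K$ and is supported on at most two linear factors. By Lemma \ref{support}, it vanishes. Thus $K$ is tangent to the diagonal, and coincides with the kernel for $f$. The valley for the splitting $K\oplus K^\perp$ is unique, so it is fixed pointwise by every such $\pi$. It therefore lies in the diagonal, and $\hat f$ and $f$ have the same residual quartic.

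Finally, restrict $\hat f$ to the partial diagonal that corresponds to the desired format. This preserves (M1). It also preserves (M2), since the partial diagonal contains the valley.
\end{proof}

In particular, every single sphere format with $n\geq5$ and $d\geq4$ admits a model.

\begin{proof}[Proof of optimality in Theorem \ref{main_result}]
By Proposition \ref{model_prop}, it suffices to find a model in every large format. Under (L3), this is Lemma \ref{basic_models}.

Under (L1), the factors with $n_i\geq30$ include either one of degree at least three, or a collection with degrees $(2,2)$, $(2,1)$ or $(1,1,1)$. In each case, Lemma \ref{operations} produces a model from $(5;4)$ or $(20;3)$.

Under (L2), choose $d_i'\in\{1,2\}$ with the same parity as $d_i$. Since $m\geq20$, we can form four disjoint groups of at most five factors, each with $\sum d_i'\in\{5,6\}$. Lemma \ref{basic_models} gives a model on a product of four circles with these four degrees. Lemma \ref{operations} turns it into a model of the given format.
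\end{proof}

\begin{rmk}\label{codim_two}
In the proof of Proposition \ref{model_prop}, we can also choose $f'$ near $f$ with $J_3(f')=\eta(y_1^2+y_2^2+y_3^2)$ and $\eta>0$ small. Then $f'$ has a global minimizer of corank one, unique up to signs, with positive residual quartic. The same argument at $f'$ shows that, in a large format, the second order sufficiency condition fails at a global minimizer on a set of codimension two.
\end{rmk}

\subsection{Reduced Dimension Three}

The bound $\delta\leq2$ in the third item of Theorem \ref{main_result} cannot be raised, even for tensors.

\begin{ex}\label{choi_ex}
Choi \cite{Choi} found a nonnegative biquadratic form $C(x',y')$ on $\R^3\times\R^3$ that is not a sum of squares. Let $x=(x_0,x')$ and $y=(y_0,y')$. For small $\varepsilon>0$, we have $\|x\|^2\|y\|^2-\varepsilon C(x',y')=\|Q(x,y)\|^2$ with a bilinear map $Q$ into $\R^{16}$. The trilinear form $f=-\langle z,Q(x,y)\rangle$ has size $4\times4\times16$, reduced dimension three, and minimum $-1$. Substituting $z=Q/\|Q\|$ into $f+1$ gives $1-\sqrt{1-\varepsilon C(x',y')}$. At $x'=y'=0$, its lowest degree part is $\varepsilon C/2$. So $f+1$ is not a sum of squares on $\sphs$, and $f\in\mathcal{E}$.
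\end{ex}

\section{Further Work}\label{further_sec}

We mention two questions that our results do not answer.

For the formats with $\delta\geq3$ that are not large, Theorem \ref{main_result} gives only a lower bound on the codimension, and we do not claim that it is sharp. We also do not know for which of these formats $\mathcal{E}$ is empty. Tensors of size $4\times4\times4$ are a natural first case. A complete answer would have to treat curves of minimizers, for which formal certificates at the real zeros need not suffice, as the examples in \cite{Benoist} suggest.

Our proof gives no bound on the order at which the hierarchy becomes exact. It would be interesting to extend estimates such as those of \cite{Huang26} to the degenerate minimizers certified in Section \ref{local_sec}.

\begin{thebibliography}{99}

\bibitem{AK} R.~D. Anderson and V.~L. Klee, \emph{Convex functions and upper semi-continuous collections}, Duke Math. J. \textbf{19} (1952), 349--357.

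\bibitem{BKS} L.~Baldi, K.~Kozhasov, and L.~Slot, \emph{Positive polynomials on the sphere: average-case degree bounds for sum-of-squares representations}, arXiv:2612.39852.

\bibitem{Banach} S.~Banach, \emph{\"Uber homogene Polynome in $(L^2)$}, Studia Math. \textbf{7} (1938), 36--44.

\bibitem{Benoist} O.~Benoist, \emph{On the bad points of positive semidefinite polynomials}, Math. Z. \textbf{300} (2022); arXiv:2103.16134.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real algebraic geometry}, Springer, 1998.

\bibitem{BR} J.~Bochnak and J.-J. Risler, \emph{Le th\'eor\`eme des z\'eros pour les vari\'et\'es analytiques r\'eelles de dimension 2}, Ann. Sci. \'Ecole Norm. Sup. (4) \textbf{8} (1975), 353--363.

\bibitem{Choi} M.-D. Choi, \emph{Positive semidefinite biquadratic forms}, Linear Algebra Appl. \textbf{12} (1975), 95--100.

\bibitem{CLR} M.-D. Choi, T.-Y. Lam, and B.~Reznick, \emph{Real zeros of positive semidefinite forms.~I}, Math. Z. \textbf{171} (1980), 1--26.

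\bibitem{DKMV} M.~A. Dritschel, I.~Klep, S.~McCullough, and J.~Vol\v{c}i\v{c}, \emph{Addendum to ``Factoring non-negative operator valued trigonometric polynomials in two variables''}, arXiv:2608.23073.

\bibitem{HMS} S.~Halaseh, V.~Magron, and M.~Skomra, \emph{Finite convergence of the moment-SOS hierarchy on the product of spheres}, arXiv:2512.11119.

\bibitem{Hilbert} D.~Hilbert, \emph{\"Uber die Darstellung definiter Formen als Summe von Formenquadraten}, Math. Ann. \textbf{32} (1888), 342--350.

\bibitem{Huang23} L.~Huang, \emph{Optimality conditions for homogeneous polynomial optimization on the unit sphere}, Optim. Lett. \textbf{17} (2023), 1263--1270.

\bibitem{Huang26} L.~Huang, \emph{Quantitative bounds on the exact relaxation order of the sum-of-squares hierarchy}, arXiv:2612.20930.

\bibitem{HNY} L.~Huang, J.~Nie, and Y.-X. Yuan, \emph{Finite convergence of moment-SOS relaxations with nonreal radical ideals}, SIAM J. Optim. \textbf{34} (2024), 3399--3428.

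\bibitem{Nie13} J.~Nie, \emph{Certifying convergence of Lasserre's hierarchy via flat truncation}, Math. Program. \textbf{142} (2013), 485--510.

\bibitem{Nie14} J.~Nie, \emph{Optimality conditions and finite convergence of Lasserre's hierarchy}, Math. Program. \textbf{146} (2014), 97--121.

\bibitem{NieWang} J.~Nie and L.~Wang, \emph{Semidefinite relaxations for best rank-1 tensor approximations}, SIAM J. Matrix Anal. Appl. \textbf{35} (2014), 1155--1179.

\bibitem{Sch03} C.~Scheiderer, \emph{Sums of squares on real algebraic curves}, Math. Z. \textbf{245} (2003), 725--760.

\bibitem{Sch06} C.~Scheiderer, \emph{Sums of squares on real algebraic surfaces}, Manuscripta Math. \textbf{119} (2006), 395--410.

\bibitem{Sekiguchi} Y.~Sekiguchi, \emph{Notes on optimality conditions using Newton diagrams and sums of squares}, arXiv:1507.01337.

\end{thebibliography}

\end{document}
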